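# Sequential Bayesian Quadrature with the Gaussian Kernel Need Not Converge Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Bayesian Quadrature (SBQ) evaluates the integrand wherever this most reduces the posterior variance of the integral. With the Gaussian kernel it is extremely accurate in simulations, and exponential convergence has been anticipated since the introduction of Frank-Wolfe Bayesian Quadrature. Beyond one dimension, however, the best general guarantee is the Monte Carlo rate. We show that no general exponential guarantee exists. On a cube of dimension at least seven, and for any optimisation tolerance however small, we construct a fixed distribution and a run of SBQ whose worst-case error exceeds a fixed negative power of $n$ infinitely often. On a finite candidate set in three dimensions, SBQ with exact optimisation can stay within a constant factor of Monte Carlo for arbitrarily many steps. A simple restriction of the search restores fast convergence for every distribution.

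## 1 Introduction

Bayesian Quadrature (BQ) treats an integral as an unknown quantity and returns a posterior distribution for it [13]. When evaluations are expensive, its usefulness depends on where they are made. The standard sequential choice is the point that most reduces the posterior variance, and several common acquisition functions select this same point [7, 12]. The resulting method is Sequential Bayesian Quadrature (SBQ).

Briol, Oates, Girolami and Osborne [3] combined BQ with the Frank-Wolfe designs of [1] and proved rates up to exponential in finite-dimensional function spaces. Their experiments used the Gaussian kernel, whose space is infinite-dimensional, and there SBQ outperformed every method they could analyse. They conjectured that their rates also bound SBQ, and suggested that exponential convergence may persist in infinite dimensions. Together these raise a basic question: does SBQ converge exponentially with the Gaussian kernel?

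Later work points towards a positive answer. Geometric rates hold under finite-dimensional assumptions [11]. On an interval, any distinct points give super-exponential convergence with the Gaussian kernel [9]. Most recently, Karvonen and Santin [10] proved that SBQ is rate-optimal for Sobolev kernels and a large class of distributions.

This paper shows that the answer is nevertheless negative. We prove that (i) SBQ can converge only polynomially on a cube, even when the relative error in its optimisation tends to zero, and (ii) exact SBQ on a finite candidate set can be as slow as Monte Carlo. The integration problems themselves are easy, and the failure comes entirely from the greedy choice of points.

## 2 Background

### 2.1 Bayesian Quadrature

Let $\mathcal X=[-R,R]^d$, let $p$ be a probability measure on $\mathcal X$, and let
$$k(\xi,\xi')=\exp(-\|\xi-\xi'\|^2/2).$$
Since $R>0$ is arbitrary, this covers every lengthscale. Write $\mu_p=\int k(\cdot,\xi)\,p(d\xi)$ for the mean element in the reproducing kernel Hilbert space (RKHS).

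For a finite design $Y$, let $I(Y)$ be the subspace of functions vanishing on $Y$, and let $\Pi_I$ denote orthogonal projection onto a subspace $I$. The posterior variance of the integral is
$$v(Y)=\|\Pi_{I(Y)}\mu_p\|^2 .$$
Its square root is the worst-case error, or maximum mean discrepancy (MMD), of the BQ rule [7]. For nested designs $Y_n=\{\xi_1,\dots,\xi_n\}$, we write $\mathrm{MMD}_n=v(Y_n)^{1/2}$. The posterior standard deviation of $f(\xi)$ is $P_n(\xi)=\|\Pi_{I(Y_n)}k(\cdot,\xi)\|$.

### 2.2 Sequential Bayesian Quadrature

The *gain* of a new point is $\Delta(Y,\xi)=(v(Y)-v(Y\cup\{\xi\}))^{1/2}$. For $\gamma\in(0,1]$, a *$\gamma$-run* of SBQ is a sequence of distinct points with
$$\Delta(Y_n,\xi_{n+1})\ \ge\ \gamma\sup_{\xi\in\mathcal X\setminus Y_n}\Delta(Y_n,\xi)\qquad(n\ge0).\tag{1}$$
On a continuum the supremum need not be attained, so a tolerance $\gamma<1$ is generally needed to define the algorithm [15]. Rule (1) is the one analysed in [10], where it is also called weak $f/P$-greedy selection.

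### 2.3 Existing Guarantees

Every run satisfies $\mathrm{MMD}_n=O(n^{-1/2})$ [14, 10]. SBQ is the endpoint of a family of greedy rules introduced in [15]. For every other member of that family, the bounds of [10] decay faster than any polynomial with the Gaussian kernel, uniformly in $p$. At SBQ they reduce to $n^{-1/2}$. The guarantees for adaptive BQ in [8] concern different selection rules.

## 3 The Limits of Greedy Variance Reduction

Our main result shows that the exception at SBQ is real.

**Theorem 1 (Slow convergence).** *Let $d\ge7$, $R>0$ and $\gamma\in(0,1)$. There exist a probability measure $p$ with support $\mathcal X$ and a $\gamma$-run of SBQ such that*
$$\mathrm{MMD}_n\ \ge\ n^{-1000}\quad\text{for infinitely many } n .$$
*Along this run, the ratio of the achieved gain to the supremum in (1) tends to $1$.*

All proofs are in the appendices. We have not optimised the exponent. It is independent of the dimension, the lengthscale and the tolerance, and the theorem excludes every rate $\exp(-cn^a)$ with $a,c>0$.

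The measure in Theorem 1 is discrete. The following corollary gives the consequences for posterior contraction and for smooth densities.

**Corollary.** *(a) Along this run, for any integrand and any bounded interval $S$, the posterior mass outside $S$ is at least $\exp(-C_Sn^{2000})$ infinitely often.*

*(b) For infinitely many $n$, there are a smooth, strictly positive density on $\mathcal X$ and a $\gamma$-run with $\mathrm{MMD}_n\ge n^{-1000}$.*

Part (a) contrasts with the doubly exponential contraction established in finite dimensions in [3].

Implementations often maximise the gain over a finite set of candidates. An exact maximiser then exists, but it does not prevent slow convergence.

**Theorem 2 (Exact optimisation).** *Let $d\ge3$ and $N\ge1$. There exist a finite set $\mathcal C\subset\mathcal X$ and a measure $p$, uniform on two points of $\mathcal C$, such that every run of SBQ with exact maximisation over $\mathcal C$ satisfies*
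$$\mathrm{MMD}_n^2\ \ge\ \frac15\cdot\frac{1-\|\mu_p\|^2}{n}\qquad(1\le n\le N).$$

Here $(1-\|\mu_p\|^2)/n$ is the mean squared MMD of ordinary Monte Carlo for the same $p$. Two well-chosen points would integrate this $p$ exactly.

Slow convergence requires sampling where the integrand is already known far more accurately than the integral. Excluding such points is enough to prevent it.

**Proposition 3 (Safeguard).** *Fix $a\ge1$. If $P_n(\xi_{n+1})\ge\mathrm{MMD}_n^{\,a}$ for all $n$, then*
$$\mathrm{MMD}_n\le C\exp(-c\,n^{1/d}\log n),$$
*where $c,C>0$ depend only on $a,d,R$. A point satisfying the condition always exists.*

*Remark:* Proposition 3 is a direct application of the determinant argument used in [15, 10]. It shows that optimally placed points, and SBQ restricted in this way, converge very quickly for the measure of Theorem 1.

## 4 How the Algorithm is Misled

This section is an informal guide to the proofs.

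The gain at $\xi$ is the posterior covariance between $f(\xi)$ and the integral, divided in absolute value by $P_n(\xi)$. An uncertain component of $f$ that integrates to zero enlarges the denominator without changing the numerator. SBQ therefore prefers points where this component vanishes, and at those points it learns nothing about it. In Theorem 2 the component is a single coordinate function.

On a cube the whole zero set is available, and the information on a simple zero set is quickly exhausted. We instead place points close to a line, where they measure a transversal derivative whose direction varies along the line. A fixed-point argument chooses this direction so that a long sequence of small gains can be prescribed. Analyticity hides each gain until the preceding measurement has been made, from every candidate in the cube at once.

The derivative measurements also require evaluations along the line, which have no gain of their own. We mix them with profitable measurements, rotating between three independent *channels* of two coordinates each. This is where seven dimensions are used. Each stage ends by sampling all the atoms of the current measure, so that stages can be concatenated.

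## 5 Conclusions

The locally best design rule can lose the exponential accuracy of the Gaussian kernel. Thus the exponential rate conjectured for SBQ in [3] does not extend, in general, to the kernel used in that paper's experiments.

Theorem 1 exhibits one slow run, and does not say that every run is slow. It also relies on exact arithmetic, so it is consistent with the good empirical record of SBQ. Three cases remain open on the cube: dimensions two to six, exact maximisation where it is defined, and a single fixed density bounded away from zero.

# Supplementary Material

## Appendix A: Preliminaries and the Short Proofs

*The Fock space.* We work in the space of entire functions $f=\sum f_\alpha\xi^\alpha$ with real coefficients and $\|f\|^2=\sum\alpha!f_\alpha^2<\infty$. Its kernel is $K_\xi(\xi')=e^{\xi\cdot\xi'}$, and its norm is the $L^2$ norm for the Gaussian measure on $\mathbb C^d$ [2]. It therefore contains all real entire functions of exponential type. In one variable it is closed under dividing out real zeros.

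Multiplication by $e^{-\|\xi\|^2/2}$ maps this space isometrically onto the RKHS of $k$ and preserves zeros. Given a finite positive measure $\pi$, let $\mu=\int K_\xi\,\pi(d\xi)$ and let $p\propto e^{\|\xi\|^2/2}\pi$. The gains and errors for $p$ are those of $\mu$ divided by the normalising constant.

The first coordinate is called $x$. The others are *transversal*, and the *axis* is the line on which they vanish.

*Limit designs.* We use the classical device of letting points coalesce into derivative conditions (see [4]). Subspaces converge if their projections converge in norm.

For a closed subspace $I$ of finite codimension, define the *exposure* $[\mu]_I=\sup_e|\langle e,\mu\rangle|$. The supremum is over all $e\in I$ with $\|e\|\le1$ for which some $x_*\in[-R,R]$ satisfies
$$\langle e,qf\rangle=q(x_*)\langle e,f\rangle\tag{2}$$
for every polynomial $q(x)$ and every $f\in I$ of exponential type. Exposure is a seminorm, and $[\mu]_I=[\Pi_I\mu]_I\le\|\Pi_I\mu\|$.

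**Lemma 1.** *If $I(Y_i)\to I$, then $\limsup_i\sup_\xi\Delta(Y_i,\xi)\le[\mu]_I$.*

*Proof.* For $\xi_i\notin Y_i$, the gain is $|\langle e_i,\mu\rangle|$, where $e_i$ is the normalisation of $\Pi_{I(Y_i)}K_{\xi_i}$. On $I(Y_i)$ this vector represents a multiple of evaluation at $\xi_i$, so it satisfies (2) there. Pass to a subsequence along which $\xi_i$ converges and $e_i$ converges weakly to some $e\in I$.

Fix a finite-dimensional space of polynomials complementary to $I$. Any $f\in I$ of exponential type can be moved into $I(Y_i)$ by subtracting an element of this space that tends to zero. Hence (2) passes to the limit $e$. ∎

A *flag* is a finite decreasing sequence of subspaces, starting at some $I(F)$, each of codimension one in its predecessor. It is *realisable* if it is a limit of flags obtained by adding points of $\mathcal X$ to $F$. To *impose* a functional is to append its kernel within the last subspace.

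**Lemma 2.** *Let a realisable flag end at $I$. Imposing a functional preserves realisability if its restriction to $I$ is nonzero and is a norm limit of multiples of point evaluations. If it is evaluation at $\xi$, the approximating designs may use $\xi$ itself.*

*Proof.* For an evaluation, add $\xi$ to the approximating designs. Their subspaces converge because $K_\xi\notin I^\perp$. The general case follows because the realisable flags form a closed set. ∎

The gain of a step $I\supset I'$ is $\|\Pi_I\mu-\Pi_{I'}\mu\|$. Call the step *$\theta$-greedy* if its gain exceeds $\theta[\mu]_I$. If every step of a realisable flag is $\theta$-greedy, Lemma 1 shows that all sufficiently close designs satisfy (1) strictly with $\gamma=\theta$.

**Lemma 3.** *Let $\psi_1,\dots,\psi_L$ be independent functionals on $I$, imposed in this order. Let $r_i$ be the norm of $\psi_i$ on the subspace reached before step $i$, and suppose that no later functional has norm above $2r_i$ there. Suppose that $\mu$ represents $\sum\beta^i\psi_i$ on $I$, with $0<\beta<1/3$. Then step $i$ has gain at least $(1-3\beta)\beta^ir_i$ and exposure at most $(1+3\beta)\beta^ir_i$.*

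*Proof.* On that subspace the earlier terms vanish, and the later terms have total norm at most $3\beta^{i+1}r_i$. ∎

A suitable order, even without the factor 2, is obtained by always taking a remaining functional of largest norm [5]. We call this the *pivot order*.

**Proof of Theorem 2.** Use three coordinates $(x,w,y)$ and set any others to zero. We construct a polynomial $\varphi=\sum_{i=1}^N\varphi_ix^i$ such that the subspaces
$$I_n=\{f:f(x,\varphi(x),0)=O(x^n)\}$$
satisfy $\|\Pi_{I_n}w\|^2=1/n$ for $1\le n\le N$.

Let $u_n$ be the element of $I_n$ of least norm with $\langle u_n,w\rangle=1$, so that $u_1=w$. The coefficient of $x^n$ in $f(x,\varphi(x),0)$ is $\varphi_n\langle f,w\rangle$ plus a functional that depends only on earlier coefficients of $\varphi$. On $I_n\cap w^\perp$ it is independent of $\varphi_n$, and it is nonzero because it is nonzero on $x^n$. Let $h_n$ be its normalised representer there.

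Choose $\varphi_n$ so that this functional vanishes on $u_n-h_n$. Since $u_n\perp I_n\cap w^\perp$, we get $u_{n+1}=u_n-h_n$. Thus $\|u_n\|^2=n$ and $\Pi_{I_n}w=u_n/n$, as required.

Let $p$ be uniform on $\xi_\pm=(0,\epsilon,\pm2\epsilon)$. Let $\mathcal C$ consist of these two atoms and the points $(i\delta,\varphi(i\delta),0)$, $1\le i\le N$. Up to a factor $1+O(\epsilon^2)$,
$$\mu=e^{\epsilon w}\cosh(2\epsilon y)=1+\epsilon w+O(\epsilon^2).$$
Taking divided differences shows that $I(Y)\to I_n$ as $\delta\to0$, for every set $Y$ of $n$ curve points. In this limit, for $n\ge1$,
$$v(Y)=\epsilon^2\big(1/n+O(\epsilon)\big),$$
and another curve point reduces the variance by $\epsilon^2(1/(n(n+1))+O(\epsilon))$.

The residual $\Pi_{I(Y)}\mu$ is even in $y$, so its value at either atom is its squared norm. Also $\|\Pi_{I(Y)}K_{\xi_\pm}\|\ge2\epsilon$, because $y\in I(Y)$. An atom therefore reduces the variance by at most $\epsilon^2(1/(4n^2)+O(\epsilon))$, which is smaller. At the first step, a curve point leaves variance asymptotic to $\epsilon^2$, whereas an atom leaves $4\epsilon^2$.

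Take $\epsilon$ small and then $\delta$ small. The first $N$ selections are curve points. Finally, $1-\|\mu_p\|^2=(1-e^{-8\epsilon^2})/2\sim4\epsilon^2$, which gives the bound. ∎

**Proof of Proposition 3.** Admissible points exist because $\mathrm{MMD}_n\le\int P_n\,dp\le\max P_n\le1$. The Gram matrix has determinant
$$\prod_{i<n}P_i(\xi_{i+1})^2\ge\mathrm{MMD}_n^{2an}.$$
Truncating $e^{\xi\cdot\xi'}$ at degree $m$ writes this matrix as one of rank at most $(m+1)^d$ plus a positive semidefinite one of trace at most $nC^m/m!$.

Choose $m\asymp n^{1/d}$ with $(m+1)^d\le n/2$. All eigenvalues are at most $n$, and at least half are at most $nC^m/m!$. For large $n$, this gives $\mathrm{MMD}_n^{2a}\le n(C^m/m!)^{1/2}$. ∎

## Appendix B: Prescribing Hidden Gains in One Channel

Fix a finite set $F\subset\mathcal X\setminus\{0\}$ of points already sampled, invariant under a change of sign of each transversal coordinate. Constants $C$ depend only on $F,d,R$. Asymptotic notation refers to an integer $j\to\infty$. It may also depend on the fixed parameters $\kappa,\Lambda,\beta$ below, and is uniform in all other indices.

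### B.1 Channels

Let $Z$ be the closed span of the monomials of transversal degree at least two. For each $\xi\in F$ off the axis, fix a polynomial $L_\xi\in Z$ equal to $1$ at $\xi$ and $0$ on the rest of $F$.

Fix two transversal coordinates $w,y$. For a pair $f=(f_1,f_2)$ of univariate Fock functions, put $f^\flat=wf_1(x)+yf_2(x)$. The *lift* of $f$ is $f^\flat$ plus the element of $Z$ of least norm that makes the sum vanish on $F$. The lifts form a *channel*.

We identify pairs with their lifts, and write $\langle\cdot,\cdot\rangle_*$ for the resulting inner product. Orthogonality and projections of pairs refer to this inner product. Unstarred norms of pairs are ordinary Fock norms, and $|\cdot|_\infty$ is the supremum over the complex disc $|x|\le R+1$. The correction in $Z$ is orthogonal to every $f^\flat$ and depends linearly on finitely many values of $f$. Hence
$$\|f\|\le\|f\|_*\le C\|f\|,\qquad|\langle f,f'\rangle_*-\langle f,f'\rangle|\le C|f|_\infty|f'|_\infty.\tag{3}$$

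By symmetry, the lift of $(f_1,0)$ is odd in $w$ and even in the other transversal coordinates, and similarly for $(0,f_2)$. So the two components are orthogonal. Channels using disjoint coordinates are orthogonal to each other and to all transversally even functions. Lifts are also orthogonal to $I(F)\cap Z$. It follows that the projection of $f\in I(F)$ onto the channel is the lift of $(\partial_wf,\partial_yf)$ restricted to the axis.

Call a subspace $I$ of finite codimension *admissible* if $I(F)\cap Z\subset I\subset I(F)$. If such an $I$ contains a pair $f$ of exponential type, then for every polynomial $q(x)$,
$$[qf]_I\le C|q|_\infty\|f\|.\tag{4}$$

To prove this, put $f^\circ=f^\flat-\sum_\xi f^\flat(\xi)L_\xi\in I$. The lift of $qf$ is within $C|q|_\infty\|f\|$ of
$$(qf)^\circ=qf^\circ+\sum_\xi f^\flat(\xi)\,\frac{q(x)-q(x_\xi)}{x-x_\xi}\,(x-x_\xi)L_\xi ,$$
where $x_\xi$ is the first coordinate of $\xi$. Each $(x-x_\xi)L_\xi$ lies in $I$. Applying (2) to every term and using Cauchy's estimate gives (4).

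### B.2 Notation and Statement

Set
$$A=\sqrt{j!},\qquad x_s=(s+1)j^{-8}\quad(0\le s\le j),$$
$$\omega_s=\prod_{i<s}(x-x_i),\qquad\omega=\omega_j,\qquad z=x-x_j .$$
Note that $C^j=A^{o(1)}$.

The coefficient of $x^{s-i}$ in $\omega_s$ has modulus at most $\varepsilon^i$, where $\varepsilon=(j+1)^2j^{-8}$. Comparing monomials gives $\|x^sf\|\ge\sqrt{s!/i!}\,\|x^if\|$ for $i\le s$. Hence, for $i\le s\le j+1$,
$$\|\omega_sf-x^sf\|\le2\varepsilon\|x^sf\|,\qquad\|\omega_if\|\le2\sqrt{i!/s!}\,\|\omega_sf\|.\tag{5}$$
In particular, the norm of $q=\sum_{s\le j}q_s\omega_s/\sqrt{s!}$ is comparable to the Euclidean norm of $(q_s)$.

Let $\mathcal K$ be the space of pairs divisible by $\omega_{j+1}$. By (3) and (5), for $f\in\mathcal K$ and $\deg q\le j$,
$$|f|_\infty\le A^{-1+o(1)}\|f\|,\qquad|\langle(0,q),f\rangle_*|\le C\varepsilon\|q\|\|f\|.\tag{6}$$

Given $\varphi$ analytic near $x_0,\dots,x_j$, define the Padé-type functionals
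$$\ell_n(f)=\begin{cases}(f_1-\varphi f_2)(x_n),&n<j,\\ \text{the coefficient of }z^{n-j}\text{ in }f_1-\varphi f_2,&n\ge j.\end{cases}$$
They are independent, as can be seen by taking $f_2=0$. Let $M_n=\bigcap_{i<n}\ker\ell_i$, and let $e_n$ be the unit vector in $M_n\ominus M_{n+1}$ with $\ell_n(e_n)>0$. Let $M_{n,s}$ consist of the pairs in $M_n$ divisible by $\omega_s$.

For $\kappa\in(0,1]$ and $\Lambda>1$, put $\kappa_s=\kappa\Lambda^{j-s}\sqrt{s!/j!}$. The inequalities $j!/s!\ge(j/e)^{j-s}$, $s!/i!\ge(s-i)!$ and $\Lambda^{2s}/s!\le e^{\Lambda^2}$ give
$$\sum_{s<j}\kappa_s\sqrt{j-s+1}=o(1),\qquad\sum_{i\le s}\kappa_i=O(\kappa_s),\qquad\kappa_s\ge e^{-\Lambda^2/2}\kappa_0.\tag{7}$$
Also $\kappa_0=A^{-1+o(1)}$.

**Lemma 4.** *Fix $\kappa$, and fix $\Lambda$ above a sufficiently large constant $C$. Let $j$ be large, let $N>j$, and let $\sum_{n<N}c_n^2\le A^{-3/4}$. There are a function $\varphi$ and a pair $\nu$ with the following properties.*

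*(i) We have $\nu\perp\mathcal K$ and $\nu=\sum_{n<N}c_ne_n+\rho$, where $\rho\in M_N$ and $\|\rho\|_*=\kappa+o(1)$.*

*(ii) If $I\supset M_n$ is admissible and $j<n<n+r<N$, then*
$$[e_{n+r}]_I\le C(C/\sqrt j)^r+A^{-1/4}.$$

*(iii) Let $\rho_s$ be the projection of $\rho$ onto $M_{N,s}$. For $s\le j$ and admissible $I\supset M_{N,s}$,*
$$\|\rho_s-\rho_{s+1}\|_*=(1+o(1))\kappa_s,\qquad[\rho_s]_I\le(1+C/\Lambda+o(1))\kappa_s .$$

Part (i) says that a functional involving only $j+1$ locations can have arbitrarily many prescribed gains. Part (ii) says that later gains are hidden.

### B.3 Proof of Lemma 4

*Step 1) An approximate target.* Choose polynomials $b_0,\dots,b_j$ of degree at most $j$ such that $\omega_s$ divides $b_s$ and the pairs $(0,b_s)$ are orthonormal. We may take $b_j=\alpha\omega/A$ with $1/C\le\alpha\le C$. Put $Q=\sum_s\kappa_sb_s$. By (7), $Q=\kappa b_j+o(1)$ in norm.

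For a Laurent series $h$, let $\|h\|_W=\sum_i|h_i|j^{2i}$. This norm is submultiplicative. We claim that some polynomial $g$ of degree at most $j$ satisfies
$$\|g-1\|_W=O(j^{-4}),\qquad|\langle(0,Qg),f\rangle_*|\le A^{-1+o(1)}\|f\|\quad(f\in\mathcal K).\tag{8}$$

Write $\omega_{j+1}=\sum_i\sigma_ix^{j+1-i}$. A function $h=\sum h_nx^n$ belongs to the span $E$ of the $e^{x_sx}$ exactly when $\omega_{j+1}(d/dx)h=0$, that is,
$$h_n+\sum_{i=1}^{j+1}\sigma_i\frac{(n-i)!}{n!}h_{n-i}=0\qquad(n>j).\tag{9}$$
The leading coefficient $Q_*$ of $Q$ is comparable to $\|Q\|/A$, and its coefficient of $x^s$ is at most $\|Q\|/\sqrt{s!}$ in modulus. Therefore $\|Q/(Q_*x^j)-1\|_W=O(j^{-3/2})$.

Impose (9) on $h=Q(1+\tilde g)$ for $j<n\le2j$, where $\tilde g$ has degrees $1,\dots,j$. After division by $Q_*x^j$, the sum in (9) acts with $W$-norm at most $\sum_{i\ge1}(\varepsilon j^2)^i=O(j^{-4})$. The linear system for $\tilde g$ thus has a matrix within $o(1)$ of the identity and a right-hand side of norm $O(j^{-4})$. Solving it gives $g=1+\tilde g$ and the first part of (8).

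The polynomial $Qg$ is the Taylor polynomial of degree $2j$ of some $h\in E$. Induction in (9) gives $n!|h_n|\le(2\varepsilon)^{n-j}A\|Qg\|$. Multiplication by $x^i$ has norm at most $(2j)^{i/2}$ when the product has degree at most $2j$, so $\|Qg\|=O(1)$. It follows that $\|h-Qg\|=O(1/A)$. Since $E$ is Fock-orthogonal to multiples of $\omega_{j+1}$, (3) and (6) give the rest of (8).

*Step 2) A family of directions.* Let $T=N+2j$ and $\tau=A^{-1/3}$. For each vector $a=(a_n)_{j<n<T}$ with $|a|\le\tau$, we define
$$t=\sum_{j<n<T}a_nh_n,\qquad G=(0,g)-At/\omega,\qquad\varphi=G_1/G_2 .$$
Here $\mathcal K_n=\mathcal K\cap M_n$, and from now on $h_n$ denotes the unit vector in $\mathcal K_n\ominus\mathcal K_{n+1}$ with $\ell_n(h_n)>0$. Note that $\mathcal K_{j+1}=\mathcal K$.

This definition is recursive. Pairs in $\mathcal K$ have $f_2(x_j)=0$, so $h_n$ depends only on $\varphi$ modulo $z^{n-j}$. Adding a multiple of $h_n/\omega$ to $G$ changes neither $G(x_j)$ nor $\varphi$ modulo $z^{n-j}$, because $(h_n)_1-\varphi(h_n)_2=O(z^{n-j})$. We can therefore compute $h_n$ from the terms of smaller index. All these objects depend continuously on $a$.

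The $h_n$ are orthonormal, so $\|t\|_*=|a|$. For $q=\sum_{s\le j}q_s\omega_s/\sqrt{s!}$, (5) and (8) give
$$\|qAt/\omega\|\le2\tau\sum_s|q_s|,\qquad\|qG-(0,q)\|=O(j^{-4})\|q\|.\tag{10}$$
In particular $|G-(0,1)|_\infty=o(1)$, so $\varphi$ is analytic near every $x_s$, and the $e_n$ are continuous in $a$.

Every polynomial multiple of $G$ lies in every $M_n$. If $f\in M_n$ with $n>j$, then $f(x_s)$ is parallel to $G(x_s)$ for all $s$. Interpolating the ratios yields
$$M_{n,s}=\{qG:\deg q\le j,\ \omega_s\mid q\}\oplus\mathcal K_n\qquad(n>j).\tag{11}$$
By (6) and (10), unit vectors in the two summands have inner product $o(1)$.

A pair orthogonal to a subspace defined by finitely many values and derivatives is an exponential polynomial, because the two inner products differ only through finitely many values. Hence all pairs to which we apply (4) are of exponential type.

*Step 3) Choosing the direction.* Put $c_n=0$ for $n\ge N$, and define
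$$\rho=QG-\Pi_{\mathcal K_T}(QG)\in M_T,\qquad\nu=\sum_nc_ne_n+\rho .$$
Then $\nu\perp\mathcal K_T$. The projection subtracted from $QG$ has norm $o(1)$, so $\|\rho\|_*=\kappa+o(1)$.

Suppose that $|a|=\tau$. The expansion of $b_s$ involves only $\omega_s,\dots,\omega_j$, so (7) and (10) give $QAt/\omega=\kappa\alpha t+o(\tau)$. Using $t\perp\mathcal K_T$ and (8), we obtain
$$\langle\nu,t\rangle_*=-\kappa\alpha\tau^2+o(\tau^2)+O(A^{-3/8}\tau)<0 .$$

A continuous vector field $V$ on a closed Euclidean ball with $V(a)\cdot a<0$ on the boundary has a zero. This is a standard consequence of Brouwer's theorem [6, §9.1]. Apply it to $V(a)=(\langle\nu,h_n\rangle_*)_n$, and fix a zero $a$. Then $\nu$ is orthogonal to every $h_n$ and to $\mathcal K_T$, hence to $\mathcal K$. This proves (i).

*Step 4) Exposure by division.* Let $I\supset M_{n,s}$ be admissible, with $n>j$ and $s\le j$. Applying (4) to $\omega_sG$ gives
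$$[\omega_iG/\sqrt{i!}\,]_I\le C^{i-s+1}\sqrt{s!/i!}\qquad(s\le i\le j).\tag{12}$$

Let $f\in\mathcal K_{n+r}$ be of exponential type, with $r\ge1$. Then $f/z\in M_{n+r-1,j}$, and $\|f/z\|\le2\|f\|/\sqrt j$ by (5). Split $f/z$ using (11), and repeat with its component in $\mathcal K_{n+r-1}$. After $r$ divisions,
$$f=\sum_{i=1}^r\lambda_iz^i\,\omega G/A+z^r\tilde f,\qquad\tilde f\in\mathcal K_n,$$
where $|\lambda_i|\le(C/\sqrt j)^i\|f\|$ and $\|\tilde f\|\le(C/\sqrt j)^r\|f\|$. Applying (4) to $\omega_sG$ and to $\tilde f$ gives
$$[f]_I\le C\Big((C/\sqrt j)^r+C^{j-s}\sqrt{s!/j!}\Big)\|f\|.\tag{13}$$

*Step 5) Proof of (ii).* By (11), $e_{n+r}=qG+f$ with $f\in\mathcal K_{n+r}$ and $\|f\|\le C$. In view of (4), and of (13) with $s=0$, it suffices to prove $|q|_\infty\le A^{-1/3+o(1)}$.

Write the second component of $e_{n+r}$ as $D+D'$, where $D$ contains the degrees at most $j/2$. By Cauchy–Schwarz, $|D'|_\infty\le A^{-1/2+o(1)}$.

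Let $g^-$ be the Taylor polynomial of $1/g$ of degree $\lfloor j/2\rfloor$. Both $g^-$ and $gg^--1$ have bounded $W$-norm, and the latter contains only degrees in $(j/2,3j/2]$. Hence $\|Dg^-\|\le C\|D\|$ and
$$\|D(gg^--1)\|\le C\big(\sqrt{2j}/j^2\big)^{j/2}\|D\|\le\|D\|/A .$$
With the first bound in (10), this shows that
$$\|Dg^-G-(0,D)\|\le A^{-1/3+o(1)}\|D\|.$$

Now $e_{n+r}$ is orthogonal to $Dg^-G\in M_{n+r+1}$. By (3) and the orthogonality of the two components, $\|D\|^2\le A^{-1/3+o(1)}\|D\|$. Finally $qG_2=D+D'-f_2$, so (6) and $|G_2-1|_\infty=o(1)$ give the required bound on $q$.

*Step 6) Proof of (iii).* For $i\ge s$, we have $b_iG\in M_{N,s}$. For $i<s$, the projection of $b_iG$ onto $M_{N,s}$ has norm $o(1)$, by (6), (10) and (11). Therefore
$$\rho_s=\sum_{i\ge s}\kappa_ib_iG-\Pi_{\mathcal K_T}(QG)+o\Big(\sum_{i<s}\kappa_i\Big).\tag{14}$$
Subtracting consecutive instances and using (7) gives the first assertion.

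For the second, expand $b_i$ in $\omega_i,\dots,\omega_j$. By (12), $[b_iG]_I\le C^{i-s+1}\sqrt{s!/i!}$. The terms $i>s$ in (14) thus have total exposure at most
$$C\kappa_s\sum_{r\ge1}(C/\Lambda)^r\le C\kappa_s/\Lambda .$$
The pair $\Pi_{\mathcal K_T}(QG)$ has norm $o(1)$. By (13) with $n=N$ and $r=2j$, its exposure is $o(\kappa_s)$. The remaining terms have norm at most $(1+o(1))\kappa_s$. ∎

## Appendix C: Proofs of Theorem 1 and the Corollary

**Lemma 5 (One stage).** *Let $d\ge7$ and $\theta\in(0,1)$, and let $F$ be as in Appendix B. There are a positive measure $\pi$ of arbitrarily small mass and a finite sequence of new points in $\mathcal X\setminus\{0\}$ containing its support, such that:*

*(a) starting from $F$, every step satisfies (1) strictly with $\gamma=\theta$;*

*(b) some intermediate design $Y\supsetneq F$ has $\|\Pi_{I(Y)}\mu\|>|Y|^{-1000}$.*

*Proof.* Take three channels with disjoint coordinates $(w_l,y_l)$, $l=1,2,3$. Fix $\beta$ small and $\Lambda$ large, and then let $j\to\infty$. We build a realisable flag in four phases.

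1. Impose evaluation at the axis points $(x_s,0)$, $0\le s\le j$.
2. Impose the functionals $\ell_n$ of the three channels, interleaved with successive $x$-derivatives at $(x_j,0)$. We call the latter *axis functionals*.
3. In each channel in turn, impose $f_2(x_s)$ for $s=0,\dots,j$.
4. Impose evaluation at the remaining atoms of $\pi$.

All subspaces in the first three phases are admissible. We will use the polynomial
$$\chi(\xi)=\prod_{\xi'\in F}\big(1-\|\xi\|^2/\|\xi'\|^2\big).$$
It vanishes on $F$, is transversally even, and is close to $1$ at every $(x_s,0)$. Its polynomial multiples show that the axis evaluations and axis functionals are independent on $I(F)$. Their representers in $I(F)$ are transversally even, and so are orthogonal to the channels.

*Step 1) The schedule for Phase 2.* A *single block* imposes the next functional of one channel, called its *leader*. A *paired block* also has a *passenger*, which is either the next axis functional or the next functional of another channel. Their normalised representers $e,e'$ in the current subspace are orthogonal. The block first removes the direction $e+\beta e'$ and then the rest of their span.

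We write a paired block as (leader, passenger), and group the blocks into rounds.

- Round 0 begins with $j$ single blocks in each channel. It then repeats the sequence (1, axis), (2, axis), (3, axis) twenty times, and ends with a single block in channel 1.
- There follow $\lceil A^{1/5}\rceil$ rounds, with $l$ cycling through $1,2,3$. Each has six blocks $(l,\text{axis})$, one block $(l,l+1)$, and a single block in channel $l+1$. Channel numbers are taken modulo 3.

Give each passenger the coefficient $0$. Within a round, let the leaders' coefficients decrease by the factor $\beta^2$ from block to block. Round 0 ends with the coefficient $c_*=A^{-1/2}$, and every later round starts with $c_*$. The squares of all the coefficients sum to $O(A^{-4/5})$.

Apply Lemma 4 in channel $l$ with these coefficients, with $N$ the number of its scheduled functionals, and with $\kappa=(\beta e^{-\Lambda^2/2})^{l-1}$. This gives functions $\varphi_l$ and three vectors, whose sum we call $\nu$.

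*Step 2) Realisability.* The functionals $\ell_n$ with $n<j$, and those of Phase 3, are directional derivatives at points sampled in Phase 1. Lemma 2 applies to them.

At the start of any other block, functions in the current subspace $I$ vanish along the axis to some order $m$ at $x_j$. In channel $l$, the expression $f_1-\varphi_lf_2$ vanishes there to some order $k_l$. The schedule ensures that $m>2k_l$ for each channel involved:

- In the $i$th repetition of Round 0, counted from zero, the leader has $k_l=i$ and $m\ge1+3i$.
- Round 0 ends with $m=61$ and $\max_lk_l=21$.
- Every three subsequent rounds add $18$ to $m$ and $9$ to each $k_l$, and $61>2(21+9)$.

Evaluate $f\in I$ at the point with $x=x_j+z$ and
$$(w_l,y_l)=\lambda_lz^{m-k_l}\big(1,-\varphi_l(x)\big)$$
in the channels involved, all other coordinates being zero. Terms of transversal degree at least two are $o(z^m)$. As $z\to0$, the value divided by $z^m$ therefore tends to the next axis functional plus $\sum_l\lambda_l$ times the next functional of channel $l$. The convergence is uniform on the unit ball of $I$.

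Rescaling and taking limits gives every linear combination of these functionals. By Lemma 2, every step of every block is realisable.

*Step 3) Phase 2 is greedy for $\nu$.* Consider the subspace at the start of the last block of a round. In each channel, the next functional is either imposed by that block or is a passenger in a later one. Every leader of a later round thus has offset $r\ge1$ in Lemma 4(ii).

The earlier subspaces of the round contain this one. So throughout the round, the terms of $\nu$ belonging to later rounds have total exposure at most
$$3c_*\sum_{r\ge1}C(C/\sqrt j)^r+O\big(c_*A^{1/5-1/4}\big)=o(c_*).$$
By Lemma 4(iii) with $s=0$, the three vectors $\rho$ have exposure at most $A^{-1+o(1)}=o(c_*)$.

We bound the remaining terms of the current round by their norm. Let the current leader have coefficient $c\ge\beta^{14}c_*$. The later leaders of this round contribute an orthogonal vector of norm at most $2\beta^2c$. There are three cases.

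- A single block has gain $c$, and its own term has norm $c$.
- The first step of a pair has gain $c/\sqrt{1+\beta^2}$, and its own term has norm $c$.
- The second step has gain $\beta c/\sqrt{1+\beta^2}$, which is the norm of what remains of that term.

In each case the gain is at least $1-C\beta-o(1)$ times the exposure.

*Step 4) Phase 3 is greedy for $\nu$.* In the channel being processed, the step passes from $M_{N,s}$ to $M_{N,s+1}$, and Lemma 4(iii) applies. Channels already processed contribute nothing, because their components of $\nu$ are orthogonal to $\mathcal K$. By (7) and the choice of the three values of $\kappa$, channels not yet processed have total exposure at most $4\beta\kappa_s$.

The gain is therefore at least $1-C\beta-C/\Lambda-o(1)$ times the exposure. Every gain in Phases 2 and 3 is at least $A^{-2}$. At the end of Phase 2, the residual has norm at least $1-o(1)$.

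*Step 5) A positive measure.* Put $B=A^{18}$. The Lagrange polynomials for $x_0,\dots,x_j$ have norm at most $2Aj^{8j}=A^{17+o(1)}$. The same bound holds after multiplication by $\chi$ and by the square of a transversal coordinate.

By Lemma 4(i), $\nu$ represents on $I(F)$ a functional $\sum_iu_iD_i$ with at most $6(j+1)$ terms. Each $D_i$ is a derivative at some $(x_s,0)$ along a signed transversal coordinate, with at most one term for each point and coordinate. Choose the signs so that $u_i\ge0$. Testing on Lagrange polynomials gives $u_i\le B$. Discard the terms with $u_i<1/B$.

Consider the evaluations at $(x_s,0)$ on $I(F)$, and the second derivatives $\psi_i=\frac12D_i^2$ on the subspace reached after Phase 3. The polynomial multiples just described give a biorthogonal system for each family. Both families therefore have smallest singular value at least $1/B$. Put each in pivot order, and define $\pi$ as follows.

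- Give the $i$th axis point the mass $\beta^i/j$.
- For each $D_i$, place an atom at distance $\eta_i=B^{-5}\beta^i/u_i$ from its axis point, in the direction of differentiation. Give it the mass $B^{-9}u_i/\eta_i$.

We have $\eta_i\le B^{-4}$, and the displaced atoms have total mass at most $B^{-2}A^{o(1)}$. The mass of $\pi$ thus tends to zero.

*Step 6) Every phase is greedy for $\pi$.* In Phase 1, use the pivot order and apply Lemma 3. Its gains are at least $B^{-1}A^{-o(1)}$, so the displaced atoms are negligible.

After Phase 1, the functions under consideration vanish at the axis atoms. By Taylor's theorem, $\mu$ acts on them as
$$B^{-9}\big(\nu+O(j/B)\big).$$
Since $j/B=o(A^{-2})$, the conclusions of Steps 3 and 4 hold for $\mu$.

After Phase 3, these functions are also annihilated by every $D_i$. On that subspace, evaluation at the $i$th displaced atom divided by $\eta_i^2$ is a functional $\tilde\psi_i=\psi_i+O(B^{-4})$. Moreover, $\mu$ represents exactly $B^{-14}\sum_i\beta^i\tilde\psi_i$.

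By the singular value bound, this perturbation preserves independence and changes all the norms in the pivot order by factors $1+o(1)$. Lemma 3 therefore applies to Phase 4.

For small $\beta$, large $\Lambda$ and large $j$, every step of the flag is thus $\theta$-greedy. By Lemmas 1 and 2, a sufficiently close design satisfies (a) and contains the atoms of $\pi$ exactly. Its new points lie arbitrarily near the axis points or are atoms, so they avoid the origin.

At the end of Phase 2, the design $Y$ has at least $A^{1/5}$ points, and
$$\|\Pi_{I(Y)}\mu\|\ge\tfrac12B^{-9}=\tfrac12A^{-162}>|Y|^{-1000}.$$
This proves (b). ∎

**Proof of Theorem 1.** Choose $\theta_i\in[\gamma,1)$ increasing to $1$, and a dense sequence in $\mathcal X\setminus\{0\}$. We extend a design and a measure in stages. At the start of each stage the measure is supported on the design, so it contributes nothing to any later gain or error.

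At stage $i$, first add the $i$th point of the dense sequence, if it is new, together with all the reflections needed to make the design symmetric. Give these finitely many points the masses $\epsilon,\epsilon^2,\dots$ in the order in which they are added. For small $\epsilon$, the residual at each step is dominated by the next point, so (1) holds strictly with $\theta_i$. Then apply Lemma 5 with $\theta_i$.

Each of these operations produces finitely many strict inequalities and can use arbitrarily little mass. Gains, suprema of gains and residual norms are all 1-Lipschitz in $\mu$. We may therefore choose the successive masses to decrease so quickly that every inequality remains strict for the sum $\pi$ of all the measures. We may also arrange that $\int e^{\|\xi\|^2/2}\,d\pi\le1$.

Normalising $e^{\|\xi\|^2/2}\pi$ gives a probability measure with support $\mathcal X$. Normalisation preserves the ratios of gains and does not decrease the errors. The concatenated design is a $\gamma$-run whose gain ratios tend to $1$, and each stage supplies a new $n$ with $\mathrm{MMD}_n>n^{-1000}$. ∎

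**Proof of the Corollary.** A normal distribution of variance $v\le1$ gives mass at least $2\Phi(-r/\sqrt v)\ge\exp(-C_r/v)$ to the complement of any interval of length $2r$, where $\Phi$ is the standard normal distribution function. This proves (a).

For (b), fix one of the values of $n$ constructed above. The first $n$ greedy inequalities and the error bound are strict, so they survive a small change in $\mu_p$. The mean elements of smooth, strictly positive densities are dense among those of probability measures on $\mathcal X$. Choose a sufficiently close one, and continue the first $n$ points by rule (1). ∎
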